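# NONPARAMETRIC ADDITIVE MODELS FOR LONG PANELS WITH TIME EFFECTS: A SHARP GROWTH CONDITION WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

We study smooth backfitting in an additive model with time effects, for $n$ i.i.d. individuals observed over $T$ periods. The covariates are predetermined and satisfy density and identification conditions, but their serial dependence is unrestricted. The errors are martingale differences with bounded conditional moments of order $5/2$, and the components are twice continuously differentiable. Mammen, Støve, and Tjøstheim (2009) gave a uniform expansion of the local constant estimator for $T$ up to about $n^{2/3}$ and treated the local linear estimator for fixed $T$. We consider bandwidths of order $(nT)^{-1/5}$ and components centered at their sample means. We show that the corresponding expansion of the local linear estimator holds in all such models if and only if $T=o(n^4/(\log n)^{10})$. For the local constant estimator the exponent $2/3$ cannot be raised. When the design density of each period is Lipschitz and bounded away from zero, we also find, for every $T$, the minimax sup-norm rate for estimating the components up to constants.

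## 1. INTRODUCTION

Additive models let each covariate act nonlinearly, and yet they can be estimated with the accuracy of a one-dimensional regression. In a panel one hopes that this accuracy is governed by the total number of observations. With persistent covariates this is not obvious, because a long record of one individual may add many responses but few new design points. This paper determines how long a panel can be before this matters.

We consider the model

$$Y^{it}=\sum_{j=1}^p m_j(X_j^{it})+\eta_t+\varepsilon^{it}\qquad(i=1,\dots,n;\ t=1,\dots,T),\tag{1.1}$$

with unknown functions $m_j$ and unknown time effects $\eta_t$. The covariates may include lagged responses. Mammen, Støve, and Tjøstheim (2009), henceforth MST, estimate (1.1) by the smooth backfitting method of Mammen, Linton, and Nielsen (1999). They impose no mixing condition. Their Theorem 3 expands the local constant estimator uniformly, with remainder $o_P((nT)^{-2/5})$, when $T^{3/2}n^{-1+\delta}\to0$ for some $\delta>0$. Their Theorem 4 covers the local linear estimator for fixed $T$.

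Under the assumptions of Section 2.1, which are essentially those of MST without the growth restriction, we prove such an expansion for the local linear estimator whenever

$$T(\log n)^{10}/n^4\to0.\tag{1.2}$$

We also show that (1.2) is necessary for the expansion to hold in all these models. Our statement differs from MST's Theorem 3 in two ways, and both are forced. The smoother is local linear, because the local constant expansion can fail once $T\ge n^{2/3}$. The components are centered at their sample means, because with population centering it can fail once $T\ge n^{1/4}$.

For bandwidths $h$ in a range that includes the usual choices, and with $nh$ at least a large multiple of $\log(nT)$, we also settle two questions left open by MST. The backfitting algorithm converges at a geometric rate that does not depend on $T$, and the stochastic part of $\widehat\eta_t$ is $O_P(n^{-1/2})$.

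We know of no earlier result that extends the range of MST's expansion without restricting serial dependence. Linton, Nielsen, and Nielsen (2009) treat time effects in a regression without additive structure. Lee (2014) studies series estimators in mixing dynamic panels with individual effects. Rücker, Vogt, and Linton (2026) allow interactive effects and general serial dependence, and obtain rates for parametric additive components. Shimizu (2024) studies kernel regression with growing clusters. He allows errors that are correlated within clusters, which we do not. With one regressor and bandwidth $(nT)^{-1/5}$, his conditions require $T=O(n^{1/4})$.

The usual analysis of smooth backfitting relies on consistent bivariate density estimators. If the covariates never move, these are inconsistent for $T\ge n^{3/2}$. Nor can one condition on the design, since future covariates depend on past errors. We deal with both problems by resampling the individuals who are found in a given smoothing window at a randomly chosen date. This adapts the leave-one-out idea of entrywise eigenvector analysis (Abbe, Fan, Wang, and Zhong, 2020). We also use the projection view of local linear backfitting (Mammen et al., 1999; Hiabu, Mammen, and Meyer, 2022), and concentration of Gram operators as in series estimation (Chen and Christensen, 2015; Gregory, Mammen, and Wahl, 2021).

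Section 2 defines the estimator and states the main results. Section 3 describes the limits of other estimators, and Section 4 summarizes. Section 5 states the resampling bound. All proofs are in Section 6.

## 2. LOCAL LINEAR SMOOTHING OF LONG PANELS

### 2.1. Notation and Assumptions

Limits are taken as $n\to\infty$ with $p$ fixed. Both $T\ge1$ and the model may depend on $n$. Put

$$N=nT,\qquad \ell=\log N,\qquad J^{it}=\mathbf 1(X^{it}\in[0,1]^p),\qquad N_t=\sum_iJ^{it},\qquad N_+=\sum_tN_t.$$

Let $d_t=P(J^{it}=1)$ and $d=\sum_td_t$. Given $J^{it}=1$, the vector $X^{it}$ has density $f^t$, with marginals $f_j^t$ and $f^t_{jk}$. We write $\mathrm E_t$ and $\mathrm{Var}_t$ for moments under $f^t$, and put $f_j=\sum_t(d_t/d)f_j^t$. The positive constants $c,C$ do not depend on $n$ or $t$.

**(C1)** The vectors $(X^{it},\varepsilon^{it})_{t\le T}$, $i=1,\dots,n$, are i.i.d. With $\mathcal F_{it}=\sigma(X^{is},s\le t;\ \varepsilon^{is},s<t)$, we have $\mathrm E[\varepsilon^{it}\mid\mathcal F_{it}]=0$ and $\mathrm E[|\varepsilon^{it}|^{5/2}\mid\mathcal F_{it}]\le C$.

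The design conditions involve only the laws of single periods.

**(C2)** We have $d_t\ge c$, $f_j^t\le C$, and $f^t_{jk}\le C$ for $j\ne k$. On $[0,1]$, each $f_j$ is at least $c$ and is Lipschitz with constant $C$.

**(C3)** For all square integrable $\phi_j$ with $\int\phi_jf_j=0$,
$$\sum_t\frac{d_t}{d}\mathrm{Var}_t\Big(\sum_j\phi_j(X_j^{it})\Big)\ge c\sum_j\int\phi_j^2f_j.$$

This is the identification condition (A6) of MST, with moments taken on the cube. It holds if $c\le f^t\le C$. Indeed, variances are then comparable to those under the uniform law, under which the coordinates are independent. We bound each $d_t$ from below explicitly; MST use that $d$ is of order $T$.

**(C4)** The $m_j$ are twice continuously differentiable on $[0,1]$, with $|m_j''|\le C$.

**(C5)** The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$. With $h=\max_jh_j$, the bandwidths satisfy $\min_jh_j\ge ch$ and $cN^{-1/5}\le h\le N^{-1/6}$.

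**(C6)** We have $nh\ge C_0\ell$, where $C_0$ is a sufficiently large constant that depends only on $p$, $K$, and the constants above.

### 2.2. Definition of the Estimator

For $u,v\in[0,1]$ put $\iota=(1,0)^\top$ and

$$K_j(u,v)=\frac{K((u-v)/h_j)}{\int_0^1K((w-v)/h_j)\,dw},\qquad z_j(u,v)=\Big(1,\frac{v-u}{h_j}\Big)^{\top},\qquad\kappa_j=K_jz_j.$$

For $g:[0,1]\to\mathbb R^2$ let $L_jg(v)=\int_0^1\kappa_j(u,v)^\top g(u)\,du$. Let $\mathcal H$ be the Hilbert space of tuples $\theta=(g_1,\dots,g_p,g_0)$, with $g_j:[0,1]\to\mathbb R^2$ and $g_0\in\mathbb R^T$, normed by

$$\|\theta\|_2^2=\sum_{j=1}^p\int|g_j|^2+\frac1T\sum_tg_{0t}^2 .$$

We write $\|\theta\|_\infty$ for the supremum of all $|g_j(u)|$ and $|g_{0t}|$. For $u\in[0,1]^p$ put

$$\theta^{it}(u)=g_{0t}+\sum_jg_j(u_j)^\top z_j(u_j,X_j^{it}),\qquad K^{it}(u)=J^{it}\prod_jK_j(u_j,X_j^{it}).$$

The local linear estimator of MST is the tuple $\widehat\theta=(\widehat g_1,\dots,\widehat g_p,\widehat\eta)$ that minimizes

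$$\frac1N\sum_{i,t}\int[Y^{it}-\theta^{it}(u)]^2K^{it}(u)\,du\tag{2.1}$$

subject to

$$\sum_{i,t}J^{it}L_jg_j(X_j^{it})=0\qquad(j=1,\dots,p).\tag{2.2}$$

We put $\widehat m_j=\iota^\top\widehat g_j$. The local constant estimator is obtained by restricting the second coordinate of each $g_j$ to be zero. In view of (2.2), the target of $\widehat m_j$ is $m_j-\bar m_j$, where

$$\bar m_j=N_+^{-1}\sum_{i,t}J^{it}m_j(X_j^{it}).$$

This centering does not affect differences $m_j(x)-m_j(x')$.

### 2.3. The Backfitting Algorithm

One cycle minimizes (2.1) over $g_1,\dots,g_p,g_0$ in turn. It then restores (2.2) by moving constants from the $g_j$ to $g_0$. Let $\theta^{[r]}$ be the result of $r$ cycles.

**THEOREM 1.** *Assume (C1)–(C6). There are constants $C$ and $\gamma<1$, free of $n$ and $T$, such that with probability tending to one $\widehat\theta$ exists, is unique, and satisfies*
$$\|\theta^{[r]}-\widehat\theta\|_2\le C\gamma^r\|\theta^{[0]}-\widehat\theta\|_2$$
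*for all $r$ and all starting values. The same holds for the local constant estimator.*

### 2.4. Asymptotics for Fixed or Growing $T$

Define

$$\widehat M_j(u)=\frac1N\sum_{i,t}J^{it}\kappa_j(u,X_j^{it})z_j(u,X_j^{it})^\top,\qquad\widehat\xi_j(u)=\frac1N\sum_{i,t}J^{it}\kappa_j(u,X_j^{it})\varepsilon^{it}.$$

Then $\widehat m_j^A=\iota^\top\widehat M_j^{-1}\widehat\xi_j$ is the local linear smoother of the errors. The oracle estimator $\widehat m_j^{\rm or}$ applies the same smoother to $m_j(X_j^{it})+\varepsilon^{it}$. It requires knowledge of the other components and of all time effects. Put

$$\beta_j(u)=\Big[\int_0^1\kappa_j(u,v)z_j(u,v)^\top dv\Big]^{-1}\int_0^1\kappa_j(u,v)\Big(\frac{v-u}{h_j}\Big)^2dv.$$

On $[2h_j,1-2h_j]$ this equals $\mu_2\iota$, where $\mu_2=\int y^2K(y)\,dy$. Finally, let

$$a=\sqrt{\frac{\ell}{Nh}},\qquad\rho=\sqrt{\frac{\ell}{nh}},\qquad\zeta=\rho+\frac1\ell,\qquad\omega=\max_j\sup_{|u-v|\le h_j}|m_j''(u)-m_j''(v)|.$$

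**THEOREM 2.** *Assume (C1)–(C6), and put $\Delta=\zeta(a+h^2)+\omega h^2$. Uniformly in $x\in[0,1]$,*

$$\begin{aligned}\widehat m_j(x)&=\widehat m_j^{\rm or}(x)-\bar m_j+O_P(\Delta)\\&=m_j(x)-\bar m_j+\tfrac12h_j^2m_j''(x)\,\iota^\top\beta_j(x)+\widehat m_j^A(x)+O_P(\Delta),\end{aligned}$$

*and $\widehat m_j^A(x)=O_P(a)$. With $\bar\varepsilon_t=N_t^{-1}\sum_iJ^{it}\varepsilon^{it}$,*

$$\max_{t\le T}\Big|\widehat\eta_t-\eta_t-\sum_j\bar m_j-\bar\varepsilon_t\Big|=O_P(\Delta).$$

The stochastic term in MST's expansion is the local average

$$\widetilde m_j^A(x)=\frac{\sum_{i,t}J^{it}K_j(x,X_j^{it})\varepsilon^{it}}{\sum_{i,t}J^{it}K_j(x,X_j^{it})}.$$

The next theorem gives the exact range of an expansion of that form.

**THEOREM 3.** *Let $K$ be as in (C5), and let $(dn)^{1/5}h_j\to c_j\in(0,\infty)$.*

*(i) Assume (C1)–(C4), with functions $m_j$ that do not depend on $n$. If (1.2) holds, then*

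$$\sup_{2h_j\le x\le1-2h_j}\Big|\widehat m_j(x)-m_j(x)+\bar m_j-\tfrac12h_j^2\mu_2m_j''(x)-\widetilde m_j^A(x)\Big|=o_P(N^{-2/5}).\tag{2.3}$$

*(ii) If (1.2) fails, then (2.3) fails in a model with $p=1$ that satisfies the other assumptions of (i). Along a subsequence, with probability tending to one, either the estimator is not unique or the supremum exceeds $cN^{-2/5}$.*

**COROLLARY 1.** *In Theorem 3(i), suppose also that $\mathrm E[(\varepsilon^{it})^2\mid\mathcal F_{it}]=\sigma^2$ for a fixed $\sigma>0$. For fixed $x_1,\dots,x_p\in(0,1)$, the variables*

$$\Big(\frac{dnh_jf_j(x_j)}{\sigma^2\int K^2}\Big)^{1/2}\Big[\widehat m_j(x_j)-m_j(x_j)+\bar m_j-\tfrac12h_j^2\mu_2m_j''(x_j)\Big]$$

*converge jointly in distribution to independent standard normal variables.*

The estimators are linear in the responses. The stochastic part $\widehat\eta_t^A$ of $\widehat\eta_t$ is obtained by replacing $Y^{it}$ with $\varepsilon^{it}$. The following result confirms the conjecture at the end of MST's Section 2.4.

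**PROPOSITION 1.** *Under (C1)–(C6), $\widehat\eta_t^A=O_P(n^{-1/2})$ for each $t$, for both the local linear and the local constant estimator.*

## 3. LIMITS OF OTHER ESTIMATORS

All our negative results use the *static model*. In it, $X^{it}=X^i$ is uniform on $[0,1]^p$, $\eta_t=0$, and the errors are i.i.d. standard normal and independent of the covariates. This model satisfies (C1)–(C3).

**PROPOSITION 2.** *Consider the static model with $p=1$ and $m_1(x)=x-1/2$. Assume (C5), (C6), and $h\asymp N^{-1/5}$. The local constant estimator satisfies*

$$\widehat m_1^{\rm LC}(1/2)-m_1(1/2)-\widetilde m_1^A(1/2)=-\bar m_1+(h/n)^{1/2}Z_n+O_P(N^{-1/2}),$$

*where $\sqrt n\,\bar m_1$ and $Z_n$ have nondegenerate centered normal limits.*

The asymptotic bias of MST is zero in this example. If $T\ge n^{2/3}$, then $(h/n)^{1/2}$ is not $o(N^{-2/5})$, so their exponent cannot be improved for their estimator. If $T\ge n^{1/4}$, then $\bar m_1$ is not $o_P(N^{-2/5})$. Thus the limit law in their Theorem 3, which uses population centering, needs a correction when, for example, $T\asymp n^{1/2}$.

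We next consider arbitrary estimators. Fix $c\le1$ and $C\ge2$. Let $\mathcal P$ be the class of models that satisfy (C1), (C4), and $d_t\ge c$, and in which each $f^t$ lies between $c$ and $C$ and has Lipschitz constant $C$. Put

$$\mathcal L(\check m,m)=\max_j\inf_{\alpha\in\mathbb R}\sup_{x\in[0,1]}|\check m_j(x)-m_j(x)-\alpha|,\qquad\psi=\Big(\frac{\log N}{N}\Big)^{2/5}+\Big(\frac{\log n}{n}\Big)^2.$$

**THEOREM 4.** *Let $T=T(n)$ be any sequence. Local linear smooth backfitting on the first $\min(T,n^4)$ periods, with a suitable bandwidth, has loss $\mathcal L=O_P(\psi)$ uniformly over $\mathcal P$. Conversely, for some $c'>0$,*

$$\inf_{\check m}\sup_{\mathcal P}P\big(\mathcal L(\check m,m)\ge c'\psi\big)\to1,$$

*where the infimum is over all estimators.*

Hence the rate $(\log N/N)^{2/5}$ is attainable over $\mathcal P$ exactly when $T=O((n/\log n)^4)$. Each term of $\psi$ is familiar. The first is the rate of Stone (1982). The second is the rate for noiseless data at $n$ random points (Bauer, Devroye, Kohler, Krzyżak, and Walk, 2017). The lower bound uses standard constructions, and the new part is the upper bound.

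## 4. SUMMARY AND OPEN PROBLEMS

Under the assumptions of Theorem 3, local linear smooth backfitting has the usual one-dimensional expansion, whatever the serial dependence of the covariates, up to the limit (1.2). By Theorem 4, no other method keeps the one-dimensional rate for a larger power of $n$.

We have not treated individual effects, dependence between individuals, or data-driven bandwidths. The necessity in Theorem 3 concerns the uniform expansion (2.3) over the whole class of models. Mixing designs, or limit laws at a single point, may allow longer panels.

## 5. A RESAMPLING BOUND FOR THE EMPIRICAL INTEGRAL EQUATION

Define nonnegative self-adjoint operators on $\mathcal H$ by

$$\langle\theta,A_i\theta\rangle=\frac1T\sum_t\int\theta^{it}(u)^2K^{it}(u)\,du,\qquad\langle\theta,\Pi\theta\rangle=\sum_j\Big(\int\iota^\top g_j\Big)^2.$$

Put $\widehat B=n^{-1}\sum_iA_i$ and $\widehat A=\widehat B+\Pi$. The term $\Pi$ serves only to fix the additive constants.

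We split $\widehat A=\widehat D+\widehat S$. The operator $\widehat D$ multiplies $g_j(u)$ by $\widehat M_j(u)$ and $g_{0t}$ by $N_t/n$. The operator $\widehat S$ is given by

$$(\widehat S\theta)_j=\sum_{k\ne j}\widehat S_{jk}g_k+\frac1T\sum_t\widehat\varphi_j^tg_{0t}+\iota\int\iota^\top g_j,\qquad(\widehat S\theta)_{0t}=\sum_j\int(\widehat\varphi_j^t)^\top g_j,$$

where $j,k\in\{1,\dots,p\}$ and

$$\widehat S_{jk}g(u)=\frac1N\sum_{i,t}J^{it}\kappa_j(u,X_j^{it})L_kg(X_k^{it}),\qquad\widehat\varphi_j^t(u)=\frac1n\sum_iJ^{it}\kappa_j(u,X_j^{it}).$$

The symbols $A,D,S,S_{jk},\varphi_j^t$ denote the corresponding expectations.

We expand around $\theta^\circ=(g_1^\circ,\dots,g_p^\circ,\eta)$, where

$$g_j^\circ=(m_j,h_jm_j')^\top+\tfrac12h_j^2m_j''\beta_j.$$

Put $R_j(u,v)=m_j(v)-g_j^\circ(u)^\top z_j(u,v)$. Define $b_i\in\mathcal H$ by

$$\langle b_i,\theta\rangle=\frac1T\sum_t\int\sum_jR_j(u_j,X_j^{it})\,\theta^{it}(u)K^{it}(u)\,du,$$

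and let $\widehat b=n^{-1}\sum_ib_i$.

Let $\varepsilon_*^{it}$ be $\varepsilon^{it}\mathbf 1(|\varepsilon^{it}|\le(T/\ell)^{1/2})$ minus its conditional mean given $\mathcal F_{it}$. Let $\xi_i\in\mathcal H$ have $j$th component $T^{-1}\sum_tJ^{it}\kappa_j(\cdot,X_j^{it})\varepsilon_*^{it}$ and time component zero. Put $\widehat s=n^{-1}\sum_i(\xi_i+b_i)$.

**THEOREM 5.** *Assume (C1)–(C6). With probability tending to one, the equation $\widehat A\delta=\widehat s$ has a unique solution, and*

$$\|(\widehat S-S)\delta\|_\infty\le C\zeta(a+h^2).$$

The general theorem in MST's Section 6 requires the estimated operator to be consistent as a map from $L_2$ to $L_\infty$. Our bound on that norm of $\widehat S-S$ is $C\rho h^{-1/2}$, which may diverge. Theorem 5 shows that $\widehat S-S$ is nevertheless small when applied to the random function $\delta$.

## 6. PROOFS

Throughout, $n$ is large. The constants $c,C$ may change from line to line. They do not depend on $C_0$ once $C_0$ is large enough, and $\rho\le C_0^{-1/2}\le1$. "With high probability" (w.h.p.) means with probability at least $1-CN^{-3}$. Put $\nu=(nh)^{-1/2}+h^{1/4}$. By (C5),

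$$\nu\ell^{1/2}\le\zeta,\qquad h^{1/2}\le\zeta.\tag{6.1}$$

Order the observations by $t$ and then by $i$, and reveal all covariates of a period before its errors. By (C1), the errors are martingale differences in this order, with the same conditional moments.

For a martingale $U$, let $[U]$ be the sum of the squared norms of its increments. Let $V_U$ be the sum of the conditional expectations of these squared norms. We use the following inequalities.

**(I1)** If $U$ takes values in a separable Hilbert space and its increments have norm at most $R$, then
$$P(\|U\|\ge y,\ V_U\le s^2)\le2\exp\{-y^2/(2s^2+2Ry/3)\}.$$
This follows from Pinelis (1994, Theorem 3.4) by stopping.

**(I2)** Let $Z_i$ be independent centered $k_1\times k_2$ matrices of norm at most $R$. If $\sum\mathrm EZ_iZ_i^\top$ and $\sum\mathrm EZ_i^\top Z_i$ have norm at most $s^2$, then $P(\|\sum Z_i\|\ge y)$ satisfies the same bound, with the leading factor $2$ replaced by $k_1+k_2$ (Tropp, 2012, Theorem 1.6).

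**(I3)** For real square integrable $U$, $P(|U|\ge y,\ [U]+V_U\le s^2)\le2\exp\{-y^2/(2s^2)\}$ (Bercu and Touati, 2008, Theorem 2.1).

**(I4)** Let $U$ be a sum of independent centered variables bounded by $R$, with variance $s^2$. There are absolute constants $x_0,c>0$ such that $P(U>xs)\ge e^{-x^2}$ for $x_0\le x\le cs/R$. This is Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1).

In (I1) and (I2), taking $y=C(s\ell^{1/2}+R\ell)$ allows a union bound over polynomially many events in $N$, and dimensions polynomial in $N$.

The *grid* consists of the multiples of $N^{-2}$ in $[0,1]$. The functions $K_j(u,v)((v-u)/h_j)^r$, $0\le r\le3$, are Lipschitz in $u$ with constant $Ch^{-2}$. Rounding $u$ to the grid therefore changes them by $O(N^{-1})$. We also use

$$|\kappa_j(u,v)|\le\frac Ch\mathbf 1(|u-v|\le h_j),\qquad|L_jg(v)|^2\le\frac Ch\int_{|u-v|\le h_j}|g(u)|^2du.\tag{6.2}$$

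The eigenvalues of $\int_0^1\kappa_jz_j^\top dv$ lie in $[c,C]$, because at least one half of each window lies in $[0,1]$. In particular, $\beta_j$ is bounded.

Lemmas 1–3 assume (C1)–(C6). Let $\tau_1,\dots,\tau_n$ be i.i.d. uniform on $\{1,\dots,T\}$ and independent of the data. Write $I_j^{it}(u)=J^{it}\mathbf 1(|X_j^{it}-u|\le h_j)$.

**LEMMA 1.** *The following hold w.h.p., for all $t,u,v,j$ and $k\ne j$.*

*(a) We have $\sum_iI_j^{it}(u)\le Cnh$. The averages $N_t/n$ and*
$$\frac1n\sum_iJ^{it}K_j(u,X_j^{it})\Big(\frac{X_j^{it}-u}{h_j}\Big)^r\qquad(0\le r\le3)$$
*are within $C\rho$ of their means.*

*(b) For both choices of weights $\pi_{it}=1/T$ and $\pi_{it}=\mathbf 1(t=\tau_i)$,*
$$\sum_{i,t}\pi_{it}I_j^{it}(u)\le Cnh,\qquad\sum_{i,t}\pi_{it}I_j^{it}(u)I_k^{it}(v)\le Cnh\nu^2,$$
*and, for all $g$,*
$$\Big|\frac1n\sum_{i,t}\pi_{it}J^{it}\kappa_j(u,X_j^{it})L_kg(X_k^{it})\Big|\le C\nu h^{-1/2}\|g\|_2.\tag{6.3}$$

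*(c) The numbers $N_t/n$ and the spectra of $\widehat M_j(u)$, $A$, and $\widehat A$ lie in $[c,C]$. Moreover,*
$$\|\widehat A-A\|_{2\to2}\le C\rho,\qquad\|S\|_{2\to\infty}+\|\widehat S\|_{\infty\to\infty}\le C,$$
$$\|\widehat S-S\|_{2\to\infty}\le C\rho h^{-1/2},\qquad\|\widehat S\|_{2\to\infty}\le C\nu h^{-1/2}.$$

**Proof.** (a) The kernel summands are independent over $i$. They are bounded by $C/h$ and have second moments at most $C/h$. Apply (I1) for each $t$ and each grid point. The same inequality handles $N_t$. It also handles the counts, after $[0,1]$ is covered by $O(1/h)$ intervals of length $h$.

(b) The first bound follows in the same way, since each individual contributes a variable in $[0,1]$ with mean at most $Ch$.

For the second, cover $[0,1]^2$ by $O(h^{-2})$ squares of side $h$. The weighted count of a square is a sum of independent variables in $[0,1]$, with total mean at most $Cnh^2$. By Chernoff's bound it exceeds $y$ with probability at most $(eCnh^2/y)^y$. Take $y=C'(1+nh^{3/2})\le C'nh\nu^2$ with $C'$ large. The probability is then at most $h^{C'/2}\le N^{-C'/12}$, and a union bound applies.

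By (6.2) and the Cauchy–Schwarz inequality, the left side of (6.3) is at most
$$\frac C{nh}(nh)^{1/2}\big(h^{-1}nh\nu^2\|g\|_2^2\big)^{1/2}=C\nu h^{-1/2}\|g\|_2.$$

(c) The claims on $N_t$, $\widehat M_j$, and $\|\widehat S\|_{\infty\to\infty}$ follow from (a) and (C2), for $C_0$ large. So do $|\widehat\varphi_j^t|\le C$ and $|\widehat\varphi_j^t-\varphi_j^t|\le C\rho$. The kernels of $S$ are bounded by (C2). Hence $\|S\|_{2\to\infty}\le C$ and $\|A\|_{2\to2}\le C$. The bound on $\|\widehat S\|_{2\to\infty}$ follows from (6.3), since $\nu h^{-1/2}\ge1$.

We next bound $A$ from below. Let $V_j(v)$ be the variance of $g_j(u)^\top z_j(u,v)$ when $u$ has density $K_j(\cdot,v)$. Since $K^{it}$ is a product kernel,

$$\langle\theta,A\theta\rangle=\frac1T\sum_td_t\mathrm E_t\Big(g_{0t}+\sum_jL_jg_j(X_j^{it})\Big)^2+\frac dT\sum_j\int V_jf_j+\langle\theta,\Pi\theta\rangle.\tag{6.4}$$

Put $\alpha_j=\int(L_jg_j)f_j$. By (C3), the first two terms are together at least

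$$c\sum_j\int\big[(L_jg_j-\alpha_j)^2+V_j\big]f_j=c\sum_j\iint\big[(g_j(u)-\alpha_j\iota)^\top z_j(u,v)\big]^2K_j(u,v)f_j(v)\,du\,dv.$$

This is at least $c\sum_j\|g_j-\alpha_j\iota\|_2^2$. Since $|\alpha_j|\le|\int\iota^\top g_j|+\|g_j-\alpha_j\iota\|_2$, we obtain $\sum_j\|g_j\|_2^2\le C\langle\theta,A\theta\rangle$. Also $\mathrm E_t(L_jg_j)^2\le C\|g_j\|_2^2$, so the first term of (6.4) gives $T^{-1}\sum_tg_{0t}^2\le C\langle\theta,A\theta\rangle$. Thus $A\ge c$.

It remains to bound $\widehat S_{jk}-S_{jk}$. Round the first arguments of $\kappa_j$ and $\kappa_k$ to the grid. This changes the operators by $O(N^{-1})$ in both norms and turns them into matrices of dimension $O(N^2)$. The bounds (6.2) persist with $2h_j$ in place of $h_j$.

Write $\widehat S_{jk}=n^{-1}\sum_iZ_i$, so that $\|Z_i\|\le C/h$. By convexity,

$$\mathrm E\|Z_ig\|_2^2\le\frac1T\sum_t\mathrm E\big[J^{it}\|\kappa_j(\cdot,X_j^{it})\|_2^2\,L_kg(X_k^{it})^2\big]\le\frac Ch\|g\|_2^2,$$

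and likewise for the adjoint. By (I2), $\|\widehat S_{jk}-S_{jk}\|_{2\to2}\le C(\rho+\rho^2)$.

For a fixed grid point $u$, the map $g\mapsto Z_ig(u)$ has norm at most $Ch^{-3/2}$ and mean squared norm at most $Ch^{-2}$. By (I2) again, $\|\widehat S_{jk}-S_{jk}\|_{2\to\infty}\le Ch^{-1/2}(\rho+\rho^2)$. The other blocks of $\widehat A-A$ are controlled by (a). Finally, $\widehat A\ge c$ follows for $C_0$ large. ∎

Let $\widehat\xi=(\widehat\xi_1,\dots,\widehat\xi_p,0)$. Let $\widehat\chi\in\mathcal H$ have time component zero and

$$\widehat\chi_j(u)=\frac1T\sum_t\widehat\varphi_j^t(u)\bar\varepsilon_t=\frac1N\sum_{i,t}J^{it}\frac n{N_t}\widehat\varphi_j^t(u)\varepsilon^{it}.$$

**LEMMA 2.** *We have*
$$\|\widehat\xi\|_2=O_P((Nh)^{-1/2}),\quad\|\widehat\xi\|_\infty=O_P(a),\quad\|\widehat\chi\|_2=O_P(N^{-1/2}),\quad\|\widehat\chi\|_\infty=O_P(h^{1/2}a).$$
*If $\mathcal W$ is a nonrandom set of at most $N^C$ elements $w$ with $\|w\|_2\le C$, then $\max_{w\in\mathcal W}|\langle w,\widehat\xi\rangle|=O_P(h^{1/2}a)$.*

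**Proof.** The weights $(n/N_t)\widehat\varphi_j^t$ are predictable. Set them to zero in periods in which $N_t=0$ or their supremum exceeds a large constant. By Lemma 1, w.h.p. this changes nothing. The two $L_2$ bounds then follow from the orthogonality of martingale differences.

We claim that

$$\max_j\sup_u\sum_{i,t}I_j^{it}(u)\big(1+(\varepsilon^{it})^2\big)=O_P(Nh).\tag{6.5}$$

Cover $[0,1]$ by $O(1/h)$ intervals of length $h$. For each interval, sum $(\varepsilon^{it})^2-\mathrm E[(\varepsilon^{it})^2\mid\mathcal F_{it}]$ over the observations with $J^{it}=1$ and $X_j^{it}$ in that interval. This sum is a martingale. By Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10), its absolute moment of order $5/4$ is at most a constant times the sum of those of its increments. That sum is at most $CNh$. The largest of these martingales is therefore $O_P(N^{4/5})=O_P(Nh)$. Together with Lemma 1(a), this proves (6.5).

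By (6.2) and (6.5), $[U]+V_U$ is uniformly $O_P((Nh)^{-1})$ when $U$ is a coordinate of $\widehat\xi_j(u)$. It is uniformly $O_P(N^{-1})$ when $U$ is $\langle w,\widehat\xi\rangle$ or a coordinate of $\widehat\chi_j(u)$. Apply (I3) with a union bound over $\mathcal W$ and the grid, and note that $h^{1/2}a=(\ell/N)^{1/2}$. Rounding to the grid is negligible because $N^{-1}\sum|\varepsilon^{it}|=O_P(1)$. ∎

Put $\bar R_j(v)=\int K_j(u,v)R_j(u,v)\,du=m_j(v)-L_jg_j^\circ(v)$.

**LEMMA 3.** *We have $|R_j(u,v)|\le Ch^2$ for $|u-v|\le h_j$. W.h.p., each of*
$$\sup_u\Big|\frac1N\sum_{i,t}J^{it}\kappa_j(u,X_j^{it})R_j(u,X_j^{it})\Big|,\qquad\max_t\frac1n\sum_iJ^{it}|\bar R_j(X_j^{it})|,\qquad\|\widehat b\|_\infty$$
*is at most $Ch^2(\zeta+\omega)$.*

**Proof.** For $y=(v-u)/h_j\in[-1,1]$, Taylor's formula gives

$$R_j(u,v)=\tfrac12h_j^2m_j''(u)\big[y^2-\beta_j(u)^\top z_j(u,v)\big]+O(h^2\omega).\tag{6.6}$$

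By the definition of $\beta_j$, the bracket integrates to zero against $\kappa_j(u,v)\,dv$. Since $f_j$ is Lipschitz, its integral against $\kappa_j(u,v)f_j(v)\,dv$ is $O(h)$. Lemma 1(a) now bounds the first quantity.

For $v\in[3h_j,1-3h_j]$ the bracket equals $y^2-\mu_2$, which integrates to zero against $K_j(u,v)\,du$. Hence

$$|\bar R_j(v)|\le Ch^2\big[\omega+\mathbf 1(v\notin[3h_j,1-3h_j])\big].\tag{6.7}$$

With Lemma 1(a), this bounds the second quantity, and hence the time component of $\widehat b$. The other components are

$$\widehat b_j(u)=\frac1N\sum_{i,t}J^{it}\kappa_j(u,X_j^{it})\Big[R_j(u,X_j^{it})+\sum_{k\ne j}\bar R_k(X_k^{it})\Big].$$

By (6.7) and Lemma 1(b), the terms with $k\ne j$ contribute at most $Ch^2(\omega+\nu^2)$. Now use (6.1). ∎

**Proof of Theorem 1.** Work on the event of Lemma 1, and write $\|\theta\|_B^2=\langle\theta,\widehat B\theta\rangle$. Moving constants between the $g_j$ and $g_0$ changes neither (2.1) nor $\widehat B\theta$. Each $\theta$ has such a translate $\theta^\flat$ with $\Pi\theta^\flat=0$, and

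$$\|\theta\|_B^2=\langle\theta^\flat,\widehat A\theta^\flat\rangle\ge c\|\theta^\flat\|_2^2.$$

The translate that satisfies (2.2) has norm at most $C\|\theta^\flat\|_2$, because $|\widehat\varphi_j^t|\le C$ and $N_+\ge cN$. So $\|\cdot\|_B$ and $\|\cdot\|_2$ are equivalent on the closed subspace (2.2), with uniform constants. This gives existence and uniqueness.

The rest is the classical argument for block coordinate descent. Let $e$ and $e^+$ be the errors before and after a cycle, and let $q_1,\dots,q_{p+1}$ be the successive block changes. Each step is an exact minimization, so

$$\|e\|_B^2-\|e^+\|_B^2=\sum_k\langle q_k,\widehat Dq_k\rangle\ge c\sum_k\|q_k\|_2^2.$$

Just after step $k$, the $k$th block of $\widehat B$ applied to the error is zero. Therefore $\|\widehat Be^+\|_2^2\le C\sum_k\|q_k\|_2^2$. Also,

$$\|e^+\|_B^2=\langle(e^+)^\flat,\widehat Be^+\rangle\le C\|e^+\|_B\|\widehat Be^+\|_2.$$

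These inequalities give $\|e^+\|_B^2\le C(\|e\|_B^2-\|e^+\|_B^2)$. The claim follows with $\gamma^2=C/(1+C)$. For the local constant estimator, restrict all quadratic forms to the subspace with zero slopes. Their upper and lower bounds are unchanged. ∎

**Proof of Theorem 5.** Existence and uniqueness follow from Lemma 1(c). The identity $\delta=\widehat D^{-1}(\widehat s-\widehat S\delta)$ shows that $\|\delta\|_\infty$ is finite. Put $\Gamma=\|\delta\|_\infty+a+h^2$.

We first show that, w.h.p.,

$$\max_i\|\xi_i\|_2\le C\Big(\frac\ell{Th}\Big)^{1/2},\qquad\|\widehat s\|_\infty\le C(a+h^2).\tag{6.8}$$

For the first bound, apply (I1) with $s^2=C/(Th)$ and $R=C(Th\ell)^{-1/2}$. For the second, apply (I1) to $n^{-1}\sum_i\xi_i$ at each grid point. Here $s^2=C/(Nh)$ by Lemma 1(a), and $R=C(T/\ell)^{1/2}/(Nh)$, so that $R\ell=Ca(nh)^{-1/2}$. Lemma 3 bounds $\widehat b$.

Now fix $j\ne k$ and a grid point $x$. Steps 1–4 show that, w.h.p.,

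$$|(\widehat S_{jk}-S_{jk})\delta_k(x)|\le C\zeta\Gamma.\tag{6.9}$$

*Step 1: one date per individual.* Let $W_i$ consist of $\tau_i$ and the whole record $(X^{it},\varepsilon^{it})_{t\le T}$. Define

$$Z(W_i;\theta)=J^{i\tau_i}\kappa_j(x,X_j^{i\tau_i})L_kg_k(X_k^{i\tau_i}),\qquad G(\theta)=\frac1n\sum_iZ(W_i;\theta)-S_{jk}g_k(x).$$

Condition on the data. Then $\delta$ is fixed, and $G(\delta)$ has mean $(\widehat S_{jk}-S_{jk})\delta_k(x)$. The $Z(W_i;\delta)$ are independent and bounded by $C\|\delta\|_\infty/h$. By Lemma 1(a), their second moments sum to at most $Cn\|\delta\|_\infty^2/h$. By (I1), w.h.p.,

$$|G(\delta)-(\widehat S_{jk}-S_{jk})\delta_k(x)|\le C\rho\Gamma.\tag{6.10}$$

*Step 2: resampling.* Let $\mathcal I=\{i:I_j^{i\tau_i}(x)=1\}$ and $q=P(1\in\mathcal I)$. Then $q\asymp h$, and w.h.p.

$$|\mathcal I|\le Cnh,\qquad\big||\mathcal I|/n-q\big|\le C\rho h.\tag{6.11}$$

Let $Q$ be the law of $W_1$ given $1\in\mathcal I$. For $i\notin\mathcal I$ put $W_i'=W_i$. For $i\in\mathcal I$ let $W_i'$ be a fresh independent draw from $Q$. Primes denote quantities computed from $(W_i')$.

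The sample $(W_i')$ has the same law as $(W_i)$, so Lemma 1 and (6.8) apply to it. It also determines the same set $\mathcal I$. Given $(W_i')$, the original $W_i$ with $i\in\mathcal I$ are i.i.d. with law $Q$.

*Step 3: the solution changes little.* We have

$$\widehat A'(\delta'-\delta)=(\widehat s'-\widehat s)+(\widehat A-\widehat A')\delta,$$

and only individuals in $\mathcal I$ contribute to the right side. Put $A_{\mathcal I}=n^{-1}\sum_{i\in\mathcal I}A_i$. Since $0\le A_{\mathcal I}\le\widehat A\le C$ and $\langle\delta,A_i\delta\rangle\le C\|\delta\|_\infty^2$,

$$\|A_{\mathcal I}\delta\|_2^2\le C\langle\delta,A_{\mathcal I}\delta\rangle\le Ch\Gamma^2.$$

By the Cauchy–Schwarz inequality and $|R_j|\le Ch^2$, for every $\theta$,

$$\Big|\frac1n\sum_{i\in\mathcal I}\langle b_i,\theta\rangle\Big|\le Ch^2(|\mathcal I|/n)^{1/2}\langle\theta,A_{\mathcal I}\theta\rangle^{1/2}\le Ch^{5/2}\|\theta\|_2.$$

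The same two bounds hold with $A_i'$ and $b_i'$.

For the noise, replace $\xi_i$ and $\xi_i'$ by zero whenever they violate the first bound in (6.8). W.h.p. this changes nothing. Given $\mathcal I$, the modified differences $\xi_i-\xi_i'$, $i\in\mathcal I$, are independent, symmetric, and bounded by $C(\ell/(Th))^{1/2}$. By (I1), (6.11), and $\ell\le nh$, w.h.p.

$$\Big\|\frac1n\sum_{i\in\mathcal I}(\xi_i-\xi_i')\Big\|_2\le\frac Cn(\ell nh)^{1/2}\Big(\frac\ell{Th}\Big)^{1/2}=C(h\ell)^{1/2}a.$$

Since $\widehat A'\ge c$, we conclude that $\|\delta'-\delta\|_2\le C(h\ell)^{1/2}\Gamma$. Now (6.3), Lemma 1(c), and (6.1) give

$$|G(\delta-\delta')|+\|\widehat S'(\delta'-\delta)\|_\infty\le C\nu\ell^{1/2}\Gamma\le C\zeta\Gamma.\tag{6.12}$$

From $\widehat D'\delta'=\widehat s'-\widehat S'\delta-\widehat S'(\delta'-\delta)$ we then obtain $\|\delta'\|_\infty\le C\Gamma$.

*Step 4: conditional independence.* Condition on $(W_i')$, which fixes $\delta'$ and $\mathcal I$. Put $\bar Z=\int Z(w;\delta')\,Q(dw)$. Because $Z(W_i;\cdot)=0$ for $i\notin\mathcal I$, we have $S_{jk}\delta_k'(x)=q\bar Z$. Therefore

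$$G(\delta')=\frac1n\sum_{i\in\mathcal I}\big[Z(W_i;\delta')-\bar Z\big]+\Big(\frac{|\mathcal I|}n-q\Big)\bar Z.$$

The summands are conditionally independent and centered. They and $\bar Z$ are bounded by $C\|\delta'\|_\infty/h$. By (I1) and (6.11), w.h.p. $|G(\delta')|\le C\rho\|\delta'\|_\infty\le C\rho\Gamma$. Together with (6.10) and (6.12), this proves (6.9).

*Step 5: conclusion.* The event (6.9) concerns only the original data. By a union bound it holds for all grid points and all $j\ne k$ with probability $1-O(N^{-1})$. Rounding to the grid costs at most $C\Gamma/N$. The blocks involving $\widehat\varphi_j^t-\varphi_j^t$ contribute at most $C\rho\Gamma$. Thus $\|(\widehat S-S)\delta\|_\infty\le C\zeta\Gamma$.

Also $\|S\delta\|_\infty\le C\|\delta\|_2\le C\|\widehat s\|_\infty$. The equation $\widehat D\delta=\widehat s-S\delta-(\widehat S-S)\delta$ and (6.8) therefore give

$$\Gamma\le C(a+h^2)+C\zeta\Gamma.$$

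For $C_0$ and $n$ large, $C\zeta\le1/2$. Hence $\Gamma\le C(a+h^2)$, which completes the proof. ∎

**Proof of Theorem 2.** Let $\widetilde\theta$ be the translate of $\widehat\theta$ for which

$$e=\widetilde\theta-\theta^\circ-(0,\dots,0,(\bar\varepsilon_t)_t)$$

satisfies $\Pi e=0$. Since $Y^{it}-(\theta^\circ)^{it}(u)=\sum_jR_j(u_j,X_j^{it})+\varepsilon^{it}$, the normal equations of (2.1) become

$$\widehat Ae=\widehat\xi+\widehat b-\widehat\chi.\tag{6.13}$$

By Lemmas 1–3, $\|e\|_2=O_P(a+h^2)$. We bound $(\widehat S-S)e$ and $Se$ in turn.

Let $\widehat\xi^\dagger=\widehat\xi-n^{-1}\sum_i\xi_i$, so that $e=\delta+\widehat A^{-1}(\widehat\xi^\dagger-\widehat\chi)$. By (C1), the martingale differences $\varepsilon^{it}-\varepsilon_*^{it}$ have conditional variance at most $C(\ell/T)^{1/4}$. Hence $\|\widehat\xi^\dagger\|_2=O_P((Nh)^{-1/2}(\ell/T)^{1/8})$. Lemmas 1(c) and 2 give

$$\|(\widehat S-S)(e-\delta)\|_\infty=O_P\Big(\rho a\ell^{-1/2}\Big[\Big(\frac\ell{Th^4}\Big)^{1/8}+1\Big]\Big).$$

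By (C5), $Th^4=Nh^5/(nh)\ge c\rho^2/\ell$. The right side is therefore $O_P(a\rho^{3/4}\ell^{-1/4}+a\rho)$, which is $O_P(\zeta a)$. With Theorem 5, we obtain $\|(\widehat S-S)e\|_\infty=O_P(\Delta)$.

For any $w\in\mathcal H$, (6.13) gives

$$\langle w,e\rangle=\big\langle A^{-1}w,\ \widehat\xi+\widehat b-\widehat\chi-(\widehat A-A)e\big\rangle.\tag{6.14}$$

By Lemmas 1–3 and (6.1), this is $O_P(\Delta)$ uniformly over any set $\mathcal W$ as in Lemma 2. The coordinates of $Se$ at the grid points and at the $T$ periods are functionals of this kind. Rounding to the grid changes $Se$ by at most $C\|e\|_2/N$. Hence $\|Se\|_\infty=O_P(\Delta)$. Returning to (6.13), we find

$$\|e-\widehat D^{-1}\widehat\xi\|_\infty=O_P(\Delta).\tag{6.15}$$

It remains to impose (2.2). We have $\widehat g_j=\widetilde g_j-\alpha_j\iota$ and $\widehat\eta_t=\widetilde g_{0t}+\sum_j\alpha_j$, where

$$\begin{aligned}\alpha_j&=\frac1{N_+}\sum_{i,t}J^{it}L_j\widetilde g_j(X_j^{it})\\&=\bar m_j-\frac1{N_+}\sum_{i,t}J^{it}\bar R_j(X_j^{it})+\frac N{N_+}\int\Big(\frac1T\sum_t\widehat\varphi_j^t\Big)^\top e_j.\end{aligned}\tag{6.16}$$

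The middle term is $O_P(\Delta)$ by Lemma 3. In the last term, replacing $\widehat\varphi_j^t$ by $\varphi_j^t$ costs at most $C\rho\|e\|_2$, and then (6.14) applies. So $\alpha_j=\bar m_j+O_P(\Delta)$.

With (6.15) and the definition of $g_j^\circ$, this proves the second expansion of $\widehat m_j$ and the expansion of $\widehat\eta_t$. The first bound of Lemma 3 gives $\widehat m_j^{\rm or}=\iota^\top g_j^\circ+\widehat m_j^A+O_P(\Delta)$, which proves the first expansion. The bound on $\widehat m_j^A$ follows from Lemmas 1 and 2. ∎

**Proof of Theorem 3.** Let $\widehat m_j^{A,1}$ be the second coordinate of $\widehat M_j^{-1}\widehat\xi_j$. Let $\bar z_j=(\widehat M_j)_{12}/(\widehat M_j)_{11}$. The first local linear normal equation reads

$$\widehat m_j^A=\widetilde m_j^A-\bar z_j\,\widehat m_j^{A,1}.\tag{6.17}$$

(i) Here $h\asymp N^{-1/5}$, and (1.2) implies $\ell\asymp\log n$ and $nh/\ell^2\to\infty$. So (C5) and (C6) hold, $\omega\to0$, and

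$$\zeta a=\big(\ell(nh)^{-1/2}+\ell^{-1/2}\big)(Nh)^{-1/2}=o(N^{-2/5}).$$

Hence $\Delta=o(N^{-2/5})$. On $[2h_j,1-2h_j]$, the symmetry of $K$, (C2), and Lemma 1 give $|\bar z_j|\le C(h+\rho)$. By Lemma 2, the last term of (6.17) is uniformly $O_P(\zeta a)$. Now apply Theorem 2.

(ii) Take the static model with $p=1$. There $\widehat\varphi_1^t=\widehat M_1\iota$ for all $t$. The normal equation for $g_1$ shows that $\widehat m_1+T^{-1}\sum_t\widehat\eta_t$ is the ordinary local linear fit. Averaging the equations for the $\eta_t$ and using (2.2) shows that $T^{-1}\sum_t\widehat\eta_t$ is the grand mean $\bar Y$.

Take $m_1=0$. By (6.17), wherever $\widehat M_1$ is invertible,

$$\widehat m_1-\widetilde m_1^A=-\bar Y-\bar z_1\widehat m_1^{A,1},\qquad\bar Y=O_P(N^{-1/2}).\tag{6.18}$$

Since (1.2) fails, $nh\le C(\log n)^2$ along a subsequence. Along a further subsequence, one of the following cases holds.

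*Case 1: $nh\le(\log n)/8$.* Divide $[0,1]$ into $M=\lceil2n/\log n\rceil$ equal cells. The number of empty cells has mean $M(1-1/M)^n\to\infty$. Its variance is at most its mean, because the indicators of emptiness are negatively correlated. So this number tends to infinity in probability. Each cell is longer than $2h$. On an interval around the midpoint of an empty cell, $g_1$ therefore enters neither (2.1) nor (2.2), and the estimator is not unique.

*Case 2: $(\log n)/8\le nh\le C(\log n)^2$.* Choose at least $n^{9/10}$ disjoint windows $[u_l-h,u_l+h]$ with $u_l\in[2h,1-2h]$. Let $n_l$ be the number of individuals in window $l$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the windows have $nh\le n_l\le3nh$. We keep only those.

Given the assignment of individuals to windows, the variables $y_i=(X^i-u_l)/h$ are independent and uniform on $[-1,1]$. The $K(y_i)y_i$ are bounded, centered, and nondegenerate. Apply (I4) with $x$ a small multiple of $(\log n)^{1/2}$. Independently for each window,

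$$\sum_{i\text{ in window }l}K(y_i)y_i\ge c(nh\log n)^{1/2}$$

holds with probability at least $n^{-1/2}$. With probability tending to one, it holds in at least $n^{1/3}$ windows. In these windows $\widehat M_1(u_l)$ is almost surely invertible, and $\bar z_1(u_l)\ge c(\log n/(nh))^{1/2}$.

Given the design, the slopes $\widehat m_1^{A,1}(u_l)$ in these windows are independent centered normal variables. The weights $w_{it}$ of a slope satisfy $\sum w_{it}y_i=1$, so its variance is at least $1/(Tn_l)\ge1/(3Nh)$. With probability tending to one, the largest slope thus exceeds $c(\log n/(Nh))^{1/2}$. At that point

$$|\bar z_1\widehat m_1^{A,1}|\ge c\,\frac{\log n}{(nh)^{1/2}}\,(Nh)^{-1/2}\ge cN^{-2/5}.$$

The claim follows from (6.18). ∎

**Proof of Corollary 1.** By Lemma 1(a), $(\widehat M_j)_{11}(x_j)=(d/T)f_j(x_j)+o_P(1)$. By (2.3), it suffices to consider the martingales

$$U_j=\Big(\frac{h_j}{dn\,\sigma^2f_j(x_j)\int K^2}\Big)^{1/2}\sum_{i,t}J^{it}K_j(x_j,X_j^{it})\varepsilon^{it}.$$

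The predictable variation of $U_j$ has mean $1+o(1)$. It is an average of $n$ independent terms with second moments $O(1/h)$, so it converges to one in probability. For $j\ne k$ the predictable covariation is nonnegative and has mean $O(h)$. The absolute moments of order $5/2$ of the increments sum to $O((Nh)^{-1/4})$, which gives the conditional Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance) and the Cramér–Wold device finish the proof. ∎

**Proof of Proposition 1.** Use (6.13) with responses $\varepsilon^{it}$, so that $\theta^\circ=0$ and $\widehat b=0$. Then $\|e\|_2=O_P((Nh)^{-1/2})$. For a single nonrandom $w$ with $\|w\|_2\le C$, the variable $\langle A^{-1}w,\widehat\xi\rangle$ is centered with variance $O(1/N)$. By (6.14),

$$\langle w,e\rangle=O_P\big(N^{-1/2}+\rho(Nh)^{-1/2}\big)=O_P(n^{-1/2}),$$

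because $\rho(Nh)^{-1/2}=n^{-1/2}(\ell/(Nh^2))^{1/2}$.

Now $\widehat\eta_t^A=\bar\varepsilon_t+e_{0t}+\sum_j\alpha_j$. Here $e_{0t}=-(n/N_t)\sum_j\int(\widehat\varphi_j^t)^\top e_j$, and $\alpha_j$ is the last term of (6.16). In both expressions, replacing $\widehat\varphi_j^t$ by $\varphi_j^t$ costs at most $C\rho\|e\|_2$. So both are $O_P(n^{-1/2})$, as is $\bar\varepsilon_t$.

This argument uses only Lemma 1(a) and $L_2$ bounds. These remain valid on the subspace with zero slopes, which covers the local constant estimator. ∎

**Proof of Proposition 2.** As in the proof of Theorem 3(ii), the estimator is the ordinary Nadaraya–Watson fit minus $\bar Y$. Since $m_1$ is linear, that fit equals $m_1+h\bar z_1+\widetilde m_1^A$. Also $\bar Y=\bar m_1+O_P(N^{-1/2})$. The central limit theorem gives $\sqrt n\,\bar m_1\to N(0,1/12)$ and

$$Z_n=(nh)^{1/2}\bar z_1(1/2)\to N\Big(0,\int y^2K(y)^2dy\Big)$$

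in distribution. ∎

**Proof of Theorem 4.** For the upper bound, put $N'=n\min(T,n^4)$ and $\ell'=\log N'$. Take all bandwidths equal to

$$h=(\ell'/N')^{1/5}+C_0\ell'/n.$$

The shortened panel satisfies (C1)–(C6), with constants that are uniform over $\mathcal P$. Since $\omega\le 2C$, Theorem 2 bounds the loss by

$$O_P\big(h^2+(\ell'/(N'h))^{1/2}\big)=O_P\big((\ell'/N')^{2/5}+(\log n/n)^2\big)=O_P(\psi).$$

Theorem 2 holds along every sequence of models, so this bound is uniform over $\mathcal P$.

For the lower bound, use the static model with $m_2=\dots=m_p=0$. Let $\Psi$ be a twice continuously differentiable function on $\mathbb R$ that vanishes outside $[0,1]$, with $|\Psi|\le1$, $|\Psi''|\le1$, and $\Psi(1/2)>0$. For an integer $M$ and independent uniform random signs $s_l$, put

$$m_1(x)=M^{-2}\sum_{l=0}^{M-1}s_l\Psi(Mx-l).$$

All these models belong to $\mathcal P$. If $\mathcal L(\check m,m)<\Psi(1/2)M^{-2}/2$, then the sign of $\check m_1((l+1/2)/M)-\check m_1(0)$ equals $s_l$ for every $l$.

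Let $n_l$ be the number of individuals with $X_1^i\in[l/M,(l+1)/M)$. Given the design, the cells form independent Gaussian testing problems. The conditional probability of recovering all signs is therefore at most $\prod_l\Phi(\lambda_l)$, where $\lambda_l=(Tn_l)^{1/2}M^{-2}$ and $\Phi$ is the standard normal distribution function.

First take $M=\lceil(20N/\ell)^{1/5}\rceil$. At least half of the cells have $n_l\le2n/M$, and for them $\lambda_l^2\le\ell/10$. Since $1-\Phi(\lambda)\ge ce^{-\lambda^2}$, the product is at most $\exp(-cMN^{-1/10})$, which tends to zero.

Next take $M=\lceil2n/\log n\rceil$. Each empty cell contributes a factor $1/2$. As shown in the proof of Theorem 3(ii), the number of empty cells tends to infinity in probability. So the expected product tends to zero.

For each $n$, use the smaller of these two values of $M$. Then $M^{-2}\ge c\psi$, and the lower bound follows. ∎

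## REFERENCES

Abbe, E., J. Fan, K. Wang, & Y. Zhong (2020) Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics* 48, 1452–1474.

Bauer, B., L. Devroye, M. Kohler, A. Krzyżak, & H. Walk (2017) Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis* 160, 93–104.

Bercu, B. & A. Touati (2008) Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18, 1848–1869.

Chen, X. & T.M. Christensen (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics* 188, 447–465.

Gregory, K., E. Mammen, & M. Wahl (2021) Statistical inference in sparse high-dimensional additive models. *Annals of Statistics* 49, 1514–1536.

Hall, P. & C.C. Heyde (1980) *Martingale Limit Theory and Its Application*. Academic Press.

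Hiabu, M., E. Mammen, & J.T. Meyer (2022) Local linear smoothing in additive models as data projection. arXiv:2201.10930.

Ledoux, M. & M. Talagrand (1991) *Probability in Banach Spaces*. Springer-Verlag.

Lee, Y. (2014) Nonparametric estimation of dynamic panel models with fixed effects. *Econometric Theory* 30, 1315–1347.

Linton, O., J.P. Nielsen, & S.F. Nielsen (2009) Non-parametric regression with a latent time series. *Econometrics Journal* 12, 187–207.

Mammen, E., O. Linton, & J.P. Nielsen (1999) The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* 27, 1443–1490.

Mammen, E., B. Støve, & D. Tjøstheim (2009) Nonparametric additive models for panels of time series. *Econometric Theory* 25, 442–481.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

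Rücker, M., M. Vogt, & O. Linton (2026) High-dimensional panel data models with interactive fixed effects: Beyond the linear case. arXiv:2608.02055.

Shimizu, Y. (2024) Nonparametric regression under cluster sampling. arXiv:2403.04766.

Stone, C.J. (1982) Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.
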